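# Exact Learning Curves of Empirical Risk Minimization for Threshold Networks with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik-Chervonenkis (VC) theory bounds the error of empirical risk minimization up to constants and logarithms. We compute this error within a factor $1+o(1)$ for perceptrons, and for networks with a fixed number $K$ of hidden threshold units, when the dimension $d$ and the ratio $n/d$ tend to infinity at any relative speed. The inputs may have any log-concave density. We assume that the Bayes rule is a non-degenerate network with $K$ units, and that the label noise depends on finitely many linear forms, with a margin behaving like a power $\gamma$ of the distance to the decision boundary. For $\gamma>0$, the excess risk is an explicit constant times $(d/n)^{(1+\gamma)/(1+2\gamma)}$. For labels flipped with probability $(1-h)/2$, where $h\to0$ and $nh^2/d\to\infty$, it is $\frac{3\sqrt6}{8}\frac{Kd}{hn}$. We also prove an exact local VC bound: if $r\to0$ and $nr/d\to\infty$, the uniform deviation within distance $r$ of the target is asymptotically $(27/2)^{1/4}\sqrt{Kdr/n}$.

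## 1 Introduction and motivations

VC bounds were designed to justify empirical risk minimization (ERM). They do not predict its learning curve, and experiments often fall far below them [6].

Vayatis and Azencott [28] approached this gap by making the bounds depend on the distribution, through the Cramér transform (see also [27]). Following Vapnik, Levin and Le Cun [26], they wanted a formula accurate enough to identify an effective VC dimension. Their bounds contain unspecified functions of the dimension, so they do not locate the typical error.

The problem treated here is **the exact learning curve of ERM**. We solve it for threshold networks in high dimension, under the assumptions of Sect. 3. For example, let a perceptron learn from log-concave inputs, with logistic labels of fixed slope $\lambda$ along a score of unit variance. Suppose that the law of the score converges, that both of its signs keep positive probability, and that its limiting density at zero is $f$. Then, as $d\to\infty$ and $n/d\to\infty$, the excess risk of ERM is asymptotic to
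$$\frac34\left(\frac{f}{\pi\lambda}\right)^{1/3}\left(\frac dn\right)^{2/3}.\tag{1}$$

The constants come from the maximum of Lévy's Brownian motion over a high-dimensional ball, which is the ground state of a spherical spin glass. Most of the proof consists in reducing every log-concave input law to this one Gaussian problem.

## 2 Classical learning curves

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, and let $\mu$ be the law of $X$. The true and empirical errors of a set $C$ are
$$L(C)=\Pr\{\mathbb 1_C(X)\ne Y\},\qquad \hat L_n(C)=\frac1n\#\{i:\mathbb 1_C(X_i)\ne Y_i\}.$$
We write $\hat C$ for any minimizer of $\hat L_n$ over a family $\Gamma$. The excess risk with respect to a target $R$ is $\mathcal E(C)=L(C)-L(R)$. The standard result, in the line of Tsybakov [25], is the following.

**Theorem 1 (Massart-Nédélec [19]).** *Let $\Gamma$ have VC dimension $V\le n$ and contain the Bayes rule $R$. If $\mu(C\Delta R)^{1+\gamma}\le c_0\,\mathcal E(C)$ for all $C$, then*
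$$\mathbf E\,\mathcal E(\hat C)\le c(c_0,\gamma)\left(\frac Vn\log\frac{en}V\right)^{\frac{1+\gamma}{1+2\gamma}}.$$

This leaves three questions.

1. Does the excess risk concentrate around a deterministic curve?
2. What is the constant in that curve?
3. How does the constant depend on the distribution and on the architecture?

Table 1 lists the closest earlier answers known to us.

**Table 1.** Minimization of the number of errors with noisy labels

| | Setting | Result |
|---|---|---|
| Kim-Pollard [13] | perceptron, $d$ fixed, $\gamma=1$ | limit law, given as the maximizer of a Gaussian process |
| Györgyi-Tishby [11], Seung et al. [22] | perceptron, $n/d$ fixed | non-rigorous replica computations |
| Massart-Nédélec [19] | VC classes | rates, up to constants and logarithms |
| Mukherjee et al. [20] | perceptron, $d$ growing | rates, up to constants and logarithms |

Exact high-dimensional asymptotics are known for Bayes-optimal prediction [1] and for convex losses such as the logistic loss [23]. They do not cover the number of errors, which is neither convex nor continuous. The recent formula for the spherical random perceptron [21] is variational, and concerns fixed $n/d$ and positive temperature. The worst case over distributions for half-spaces is studied in [17].

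## 3 Rigorous distribution-dependent learning curves

Fix integers $1\le K\le k$ and a gate $g:\{0,1\}^K\to\{0,1\}$ that depends on each of its arguments. Affine functions $A_1,\dots,A_K$ on $\mathbb R^d$ define the network
$$g[A_1,\dots,A_K]=\{x: g(\mathbb 1_{A_1(x)>0},\dots,\mathbb 1_{A_K(x)>0})=1\}.$$
The family $\Gamma$ consists of all networks whose gate belongs to a fixed set of gates containing $g$. The gate may therefore be given or learned. Perceptrons, committee machines and intersections of half-spaces are examples.

All limits are taken as $d\to\infty$. The sample size and the distributions depend on $d$.

**Assumption I (inputs and target).** The law $\mu$ has a log-concave density. The target is $R=g[T_1,\dots,T_K]$, where $T=(T_1,\dots,T_k)$ are affine functions of variance one. The law of $T(X)$ converges weakly to a law with a density $p$, which gives positive mass to all $2^K$ sign patterns of $(t_1,\dots,t_K)$.

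The density $p$ is log-concave, and we take it continuous in the interior of its support. By convexity, this interior contains a point with $t_1=\dots=t_K=0$.

Put $\pi_j(t)=1$ if changing the $j$-th argument changes the value of $g$ at $(\mathbb 1_{t_i>0})_{i\le K}$, and $\pi_j(t)=0$ otherwise. This function does not depend on $t_j$. The decision boundary $F\subset\mathbb R^k$ is the union of the facets
$$F_j=\{t:t_j=0,\ \pi_j(t)=1\},\qquad j\le K.$$

**Assumption II (noise).** There are a fixed $\gamma\ge0$, a fixed continuous function $a$ with $0<\inf a\le\sup a<\infty$, and $h=h_d\in(0,1]$, such that
$$\Pr\{Y\ne\mathbb 1_R(X)\mid X\}=\frac{1-h\,\eta(T(X))}2,\qquad \eta(t)=a(t)\min\{1,\operatorname{dist}(t,F)\}^\gamma .$$

Define the mass of each facet and its average margin coefficient by
$$f_j=\int_{F_j}p>0,\qquad a_j=\frac1{f_j}\int_{F_j}a\,p .$$
The integrals are $(k-1)$-dimensional, so $f_1=p(0)$ and $a_1=a(0)$ when $k=1$. Let $m_s$ be the absolute moment of order $s$ of a standard Gaussian variable, and set
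$$\kappa=\left(\frac{27}2\right)^{1/4},\qquad \alpha_j=\frac{a_j\,m_{1+\gamma}}{(1+\gamma)f_j^{\gamma}\,m_1^{1+\gamma}},$$
$$D_j=\left(\frac{\kappa}{2(1+\gamma)\alpha_j}\right)^{\frac2{1+2\gamma}},\qquad E^*=\sum_{j=1}^K\alpha_jD_j^{1+\gamma}.$$

We call an event *overwhelming* if, for some $c>0$, its probability is at least $1-e^{-d/c}$ for large $d$. A random variable *converges exponentially* to $x$ if, for each $\delta>0$, it is overwhelmingly within $\delta$ of $x$.

**Theorem 2 (learning curve).** *Suppose that Assumptions I and II hold and that $nh^2/d\to\infty$. If $\gamma=0$, suppose also that $h\to0$. Put $r=(d/(nh^2))^{1/(1+2\gamma)}$. Then, for every choice of the minimizer $\hat C$,*
$$\frac{\mathcal E(\hat C)}{h\,r^{1+\gamma}}\to E^*,\qquad \frac{\hat L_n(R)-\hat L_n(\hat C)}{h\,r^{1+\gamma}}\to(1+2\gamma)E^*,\qquad \frac{\mu(\hat C\Delta R)}r\to\sum_{j=1}^KD_j,$$
*exponentially and in mean.*

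The corresponding uniform bound requires no assumption on the labels.

**Theorem 3 (local VC bound).** *Suppose that Assumption I holds, that $r\to0$ and that $nr/d\to\infty$. For any conditional law of $Y$ given $X$,*
$$\sqrt{\frac n{Kdr}}\ \sup_{C\in\Gamma,\ \mu(C\Delta R)\le r}\Big|(\hat L_n-L)(C)-(\hat L_n-L)(R)\Big|\ \to\ \kappa=1.9168\ldots$$
*exponentially.*

*Remark 1.* The ratio $n/d$ may grow arbitrarily slowly or arbitrarily fast, and the coordinates of $X$ need not be independent.

*Remark 2.* Theorem 2 does not cover a fixed margin ($\gamma=0$ with $h$ constant), and in particular does not cover noiseless labels. Only $O(d)$ sample points then separate $\hat C$ from $R$, and our Gaussian approximation fails. We also do not treat targets outside $\Gamma$, superfluous hidden units or growing $K$.

## 4 Comparison with Universal VC Bounds

In our setting, the exponent of Theorem 1 is exact and its logarithm is absent. Two cases of Theorem 2 have a simple form.

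For a margin that vanishes linearly ($\gamma=1$, $h=1$),
$$\mathcal E(\hat C)\sim\frac38\sum_{j=1}^K\left(\frac{4f_j}{\pi a_j}\right)^{1/3}\left(\frac dn\right)^{2/3}.$$
Logistic labels have $K=1$ and $a_1=\lambda/2$, which gives (1).

For labels flipped at a uniform rate ($\gamma=0$, $a\equiv1$, $h\to0$, $nh^2/d\to\infty$), every $\alpha_j$ equals one and
$$\mathcal E(\hat C)\sim\frac{3\sqrt6}8\cdot\frac{Kd}{hn}.$$
This constant is the same for all input laws, gates and targets allowed by Assumption I.

Theorem 3 applies to the noiseless setting of [28], where $Y=\mathbb 1_R(X)$. Let $\Lambda_r$ be the Cramér transform of the Bernoulli law with parameter $r$. Suppose that $n\Lambda_r(r+\epsilon)/(Kd)\to x\in(0,\infty)$. Under the hypotheses of Theorem 3 we have $\Lambda_r(r+\epsilon)\sim\epsilon^2/(2r)$, and therefore
$$\Pr\Big\{\sup_{C\in\Gamma,\ L(C)\le r}|\hat L_n(C)-L(C)|>\epsilon\Big\}\to\begin{cases}1&\text{if }x<3\sqrt6/4,\\0&\text{if }x>3\sqrt6/4.\end{cases}$$
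In this sense, the effective dimension near the target is $Kd$. The VC dimension can be larger: for intersections of half-spaces it has order $Kd\log K$ [7].

## 5 PAC-Learning and Statistical Applications of the Result

Let $N(\epsilon,\delta)$ be the smallest $N$ such that $\Pr\{\mathcal E(\hat C)>\epsilon\}\le\delta$ for all $n\ge N$.

**Corollary 1.** *Suppose that Assumptions I and II hold, with $h\to0$ if $\gamma=0$. If $\epsilon/h\to0$, $\delta\le1/2$ and $\log(1/\delta)=o(d)$, then*
$$N(\epsilon,\delta)\sim\frac d{h^2}\left(\frac{hE^*}\epsilon\right)^{\frac{1+2\gamma}{1+\gamma}}.$$

*Proof.* Call the right side $N_0$ and fix $\tau\in(0,1)$. Theorem 2 applies to every sequence $n\ge(1+\tau)N_0$, and gives a failure probability at most $e^{-d/c}\le\delta$ for large $d$. For $n=\lfloor(1-\tau)N_0\rfloor$, it shows that the failure probability tends to one. □

Since $\mathbf E\hat L_n(R)=L(R)$, Theorem 2 also gives
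$$\mathbf E\big[L(\hat C)-\hat L_n(\hat C)\big]\sim(2+2\gamma)\,\mathbf E\,\mathcal E(\hat C).$$
Thus $2+2\gamma$ replaces Akaike's factor $2$.

For $K=1$, ERM is Manski's maximum score estimator. In fixed dimension it has rate $n^{1/3}$ and a non-standard limit law [13]. In growing dimension, each coefficient converges faster and has a normal limit.

**Corollary 2.** *Let $X$ be standard Gaussian, let $K=k=1$, and let $R=\{T_1>0\}$ with $T_1=\langle\theta,\cdot\rangle$. Suppose that Assumption II holds with $\gamma=h=1$, and that $n/d\to\infty$. Let $\hat\theta$ be the inner unit normal of a minimizer chosen in a rotation-equivariant way. For deterministic unit vectors $u\perp\theta$,*
$$n^{1/3}d^{1/6}\langle\hat\theta,u\rangle\to\mathcal N\big(0,\tfrac32a_1^{-4/3}\big)\quad\text{in law}.$$

*Proof.* By (12) below, the squared norm of the projection of $\hat\theta$ on $\theta^\perp$ is asymptotic in probability to
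$$\Big(\frac{rD_1}{f_1m_1}\Big)^2=\frac32\,a_1^{-4/3}\Big(\frac dn\Big)^{2/3}.$$
By equivariance, the direction of this projection is uniform on the unit sphere of $\theta^\perp$. □

## 6 Proof of Theorems 2 and 3

The published results that we use are stated in the appendix as (A1)-(A6). The letter $c$ denotes constants that may depend on the fixed data and on fixed auxiliary parameters, but not on $d$, $n$ or $r$. We always take $d$ large. Open half-spaces are pointwise limits of half-spaces from a countable family, so measurability causes no difficulty.

### 6.1 Notation

By affine invariance, we may assume that $X$ is centered with identity covariance. We write affine functions as $\ell(x)=b+\langle v,x\rangle$, with $\|\ell\|^2=\mathbf E\ell^2=b^2+|v|^2$. Let $\theta_j$ be the gradient of $T_j$. Let $\mathcal L_j$ be the space of affine functions with $v\perp\theta_j$, and let $\mathcal L_j(\bar\rho)$ be its ball of radius $\bar\rho$.

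The norms $\|T_i\|$ are bounded. By (A1), any finite list of affine functions with bounded norms has a subsequence that converges in law, with all moments, to a log-concave limit. We keep the same letters for the coordinates of such a limit.

Let $A$ be affine with variance at least one. The density bound in (A1), applied in a plane containing the gradients of $A$ and $\ell$, gives
$$\mathbf E\big[|\ell|^m;\,A\in du\big]\le c_m\|\ell\|^m\,du\qquad(m\ge0).\tag{2}$$
Taking $m=0$ for $|u|\le\|\ell\|$ and $m=2$ otherwise yields $\mu(|A|\le|\ell|)\le c\|\ell\|$.

For $\ell\in\mathcal L_j$, define the wedge
$$W_j(\ell)=\{\pi_j(T)=1\}\cap\big(\{T_j>0\}\,\Delta\,\{T_j>\ell\}\big).$$
Since $T_j-\ell$ has variance at least one,
$$\mu\big(W_j(\ell)\Delta W_j(\ell')\big)\le c\|\ell-\ell'\|.\tag{3}$$

We say that $C\in\Gamma$ is *represented* by $(\ell_j)\in\prod_j\mathcal L_j$ if it equals $g[T_1-\ell_1,\dots,T_K-\ell_K]$ outside the hyperplanes $\{T_j=\ell_j\}$. The remainder
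$$\chi=\mathbb 1_{C\Delta R}-\sum_j\mathbb 1_{W_j(\ell_j)}$$
is then integer-valued, bounded by $K$, and supported in $\bigcup_j\{|T_j|\le|\ell_j|\}$. Outside the hyperplanes, it vanishes unless at least two units change their output.

Put $s=\max_j\|\ell_j\|$. For $i\ne j$, the covariance matrix of $(T_i,T_j)$ has a non-degenerate limit, so this pair has a bounded density by (A1). Markov's inequality with sixth moments then gives
$$\mu(\chi\ne0)\le\sum_{i\ne j}\mu\big(|T_i|,|T_j|\le s^{3/4}\big)+\sum_j\mu\big(|\ell_j|>s^{3/4}\big)\le cs^{3/2}.\tag{4}$$

Finally, let $S=1$ if $Y=\mathbb 1_R(X)$ and $S=-1$ otherwise. Define
$$\mathbb G(A)=\mathbf E[S\mathbb 1_A(X)]-\frac1n\sum_iS_i\mathbb 1_A(X_i).$$
Then
$$\hat L_n(R)-\hat L_n(C)=\mathbb G(C\Delta R)-\mathcal E(C).\tag{5}$$

### 6.2 The constant $\kappa$

Lévy's Brownian motion is the centered Gaussian process $B$ on $\mathbb R^d$ with $B(0)=0$ and $\mathbf E(B(v)-B(v'))^2=|v-v'|$. Potentials of this kind were studied by the replica method in [10]. The following computation is an instance of the explicit solutions of Chen and Sen [4].

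**Lemma 1.** *The expected maxima of $B$ over the unit sphere and over the unit ball are both $(\kappa+o(1))\sqrt d$.*

*Proof.* Lifting the ball to a hemisphere of $\mathbb R^{d+1}$ increases distances. By (A3), it is therefore enough to treat the sphere. There, $B$ has the same increments as the process with covariance $\xi(\langle v,v'\rangle)$, where
$$\xi(q)=\frac{1-\sqrt{1-q}}{\sqrt2}.$$

The Taylor coefficients of $\xi$ are non-negative and summable. Let $\xi_P$ be its Taylor polynomial of degree $P$. The process associated with $\xi-\xi_P$ has increments of variance at most $|v-v'|$, and its variance tends to zero as $P\to\infty$. By Dudley's entropy bound, its expected maximum is at most $\delta_P\sqrt d$, with $\delta_P\to0$. It remains to show that $\mathcal Q(\xi_P)\to\kappa$, where $\mathcal Q$ is defined in (A4).

The function $\xi'(q)/q$ is minimal at $q_0=2/3$, where it equals $\xi''(q_0)$. A direct computation gives
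$$q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''}=6^{-1/4}+2\cdot6^{-1/4}=\kappa .$$

The function $\varphi^*(q)=\xi''(\max\{q,q_0\})^{-1/2}$ is a multiple of $\min\{1-q,1/3\}^{3/4}$, so it is concave and non-increasing. Use $\varphi^*+\tau$ in (A4) and let $\tau\to0$. Since $\xi_P'(0)=\xi'(0)$ and $\xi_P''\le\xi''$, we obtain $\mathcal Q(\xi_P)\le\kappa$.

Conversely, let $c_P=\inf_{0<q\le q_0}\xi_P'(q)/q$, which tends to $\xi''(q_0)$. For every non-negative non-increasing $\varphi$,
$$\xi_P'(0)\varphi(0)+\int_0^{q_0}\xi_P''\varphi\ge c_P\int_0^{q_0}\varphi,$$
because this holds for the indicators of initial intervals. The arithmetic-geometric mean inequality now gives
$$\mathcal Q(\xi_P)\ge q_0\sqrt{c_P}+\int_{q_0}^1\sqrt{\xi_P''},$$
and the right side tends to $\kappa$. □

### 6.3 Gaussian directions of a log-concave measure

Klartag's central limit theorem [15] says that most marginals of $\mu$ are nearly Gaussian. This is not enough here, because ERM may select an exceptional direction. We show that the non-Gaussian behavior is controlled by a seminorm of small Gaussian mean. Its use below is in the spirit of low-complexity decompositions such as [9].

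Let $\mathsf g$ be a standard Gaussian vector of $\mathbb R^d$.

**Lemma 2.** *There are seminorms $\|\cdot\|_*$ on $\mathbb R^d$, with $\mathbf E\|\mathsf g\|_*\le d^{1/8}$ for large $d$, that have the following property. Let $y$ be unit vectors with $\|y\|_*\to0$. Let $\ell$ be affine functions with bounded norms and gradients orthogonal to $y$. In every limit law of $(T,\ell,\langle y,X\rangle)$, the last coordinate is standard Gaussian and independent of the others.*

*Proof.* Put $\Phi(z)=\log\mathbf Ee^{\langle z,X\rangle}$. Consider the cumulant tensors and the Appell polynomials
$$\mathsf K_m=\nabla^m\Phi(0),\qquad \mathsf P_m(x)=\nabla_z^m\,e^{\langle z,x\rangle-\Phi(z)}\big|_{z=0}.$$
Tensors carry the Euclidean norm. In this proof, $\lesssim$ hides a factor $c_m(\log d)^{c_m}$, with $c_m$ depending only on $m$.

We have $\mathsf P_0=1$ and $\mathbf E\mathsf P_m(X)=0$ for $m\ge1$. For a symmetric tensor $\Theta$,
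$$\partial_i\langle\Theta,\mathsf P_m\rangle=m\langle\Theta(e_i,\cdot),\mathsf P_{m-1}\rangle.$$
Applying the Poincaré inequality (A2) $m$ times gives
$$\mathbf E\langle\Theta,\mathsf P_m(X)\rangle^2\lesssim|\Theta|^2.\tag{6}$$
By symmetrization, (6) holds for all $\Theta$.

Differentiating $\nabla\Phi(z)=\mathbf E[Xe^{\langle z,X\rangle-\Phi(z)}]$ gives $\mathsf K_{m+1}=\mathbf E[\mathsf P_1\otimes\mathsf P_m]$. By (6) and the Cauchy-Schwarz inequality, $\mathsf K_{m+1}$ has norm $\lesssim1$ as an operator from $(\mathbb R^d)^{\otimes m}$ to $\mathbb R^d$.

Next, differentiate $m\ge1$ times the identity
$$\nabla^2\Phi=\mathbf E[X\otimes X\,e^{\langle z,X\rangle-\Phi(z)}]-\nabla\Phi\otimes\nabla\Phi .$$
Since $\mathsf P_2(x)=x\otimes x-I$, this expresses $\mathsf K_{m+2}$ as $\mathbf E[\mathsf P_2\otimes\mathsf P_m]$ minus at most $2^m$ tensor products of two of the preceding operators, with permuted inputs. Hence $\mathsf K_{m+2}$ also has norm $\lesssim1$ as an operator from $(\mathbb R^d)^{\otimes m}$ to $(\mathbb R^d)^{\otimes2}$.

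Regard $\mathsf M_i=\mathsf K_{m+2}(e_i,\cdot,\cdot)$ as a $d\times d^m$ matrix. The two operator bounds say that
$$\Big\|\sum_i\mathsf M_i\mathsf M_i^\top\Big\|\lesssim1,\qquad \Big\|\sum_i\mathsf M_i^\top\mathsf M_i\Big\|\lesssim1.$$
By (A3), the seminorm $\|v\|_{(m)}=\|\sum_iv_i\mathsf M_i\|_{\rm op}$ satisfies $\mathbf E\|\mathsf g\|_{(m)}\lesssim1$. Define
$$\|v\|_*=\sum_{i\le k}|\langle v,\theta_i\rangle|+\sum_{m=1}^{J_d}\|v\|_{(m)},$$
where $J_d\to\infty$ slowly enough that $\mathbf E\|\mathsf g\|_*\le d^{1/8}$.

Suppose that $\|y\|_*\to0$. Every joint cumulant of $(T,\ell,\langle y,X\rangle)$ involving the last coordinate then tends to zero, except its variance, which is one. The limit law has a finite Laplace transform near the origin, and this transform therefore factorizes as claimed. □

### 6.4 Geometry near the target

This subsection involves neither the sample nor the labels, and $r$ is any sequence tending to zero. For $\ell\in\mathcal L_j$, put
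$$e_j(\ell)=r^{-1-\gamma}\,\mathbf E\big[\eta(T);\,W_j(r\ell)\big].$$
The next lemma adapts the boundary integrals of [13] to growing dimension.

**Lemma 3.** *Let $\Psi$ be a finite list of affine functions with bounded norms, containing $T$ and $\ell,\ell'\in\mathcal L_j$. Suppose that $\Psi(X)$ converges in law. Let $\nu$ be the section of the limit density along $\{t_j=0\}$, with total mass equal to the limiting density of $T_j$ at zero. Then*
$$\frac1r\,\mu\big(W_j(r\ell)\Delta W_j(r\ell')\big)\to\int\pi_j|\ell-\ell'|\,d\nu,\qquad e_j(\ell)\to\frac1{1+\gamma}\int\pi_j\,a\,|\ell|^{1+\gamma}d\nu.$$
*Moreover, either $\|\ell\|\to0$, or $\ell\ne0$ holds $\nu$-almost everywhere.*

*Proof.* For small $z$, the measure $\mathbf E[e^{\langle z,\Psi\rangle};T_j\in du]$ has a log-concave density. These measures converge weakly, and zero is interior to the support of the limit. By (A1), their densities converge uniformly near zero. The limit density at zero is $\int e^{\langle z,\cdot\rangle}d\nu$.

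The continuity theorem for Laplace transforms now gives, for every bounded interval $I$,
$$r^{-1}\Pr\{T_j/r\in I,\ \Psi\in\cdot\}\to|I|\,\nu.$$
Thus $r^{-1}$ times the law of $(T_j/r,\Psi)$ converges weakly to $ds\otimes\nu$ on every strip $|s|\le s_0$.

The first quantity in the lemma is the integral of $\pi_j\,\mathbb 1\{s\text{ lies between }\ell\text{ and }\ell'\}$. The discontinuities of this function form a null set for the limit.

For the second quantity, note that $\pi_j(t)=1$ implies $\operatorname{dist}(t,F)\le|t_j|$, with equality when $|t_j|=\min_{i\le K}|t_i|$. On a strip, the integrand is therefore bounded. Outside a set of vanishing mass, it equals
$$\pi_j\,a\,|s|^\gamma\,\mathbb 1\{s\text{ lies between }0\text{ and }\ell\}.$$

In both cases, (2) with $m=2$ or $m=\gamma+2$ bounds the contribution of $|s|>s_0$ by $c/s_0$. Integration in $s$ proves the two limits.

Finally, $\ell$ is an affine function on the affine hull of the limit law. If it vanishes on a set of positive $\nu$-measure, it vanishes on the hyperplane $\{t_j=0\}$, and so it is a multiple of $T_j$. As it is uncorrelated with $T_j$, it is zero. □

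The Laplace transform of $\nu$ shows two further facts. Its $T$-marginal is $p$ restricted to $\{t_j=0\}$. Also, a coordinate that is independent of a list containing $T$ keeps both its law and this independence under $\nu$.

**Lemma 4.** *There is $c_0$ such that, for large $d$, every $C\in\Gamma$ with $\mu(C\Delta R)\le1/c_0$ is represented by some $(\ell_j)$ with $\max_j\|\ell_j\|\le c_0\,\mu(C\Delta R)$.*

*Proof.* It is enough to take a sequence with $\mu(C\Delta R)\to0$ and to find a subsequence with representations of size $O(\mu(C\Delta R))$.

Write $C=g'[A_1,\dots,A_K]$ with $\|A_i\|=1$. We may assume that $g'$ is fixed and that $(T,A)$ converges in law. In the limit, each $A_i$ either has a density or is a non-zero constant. Hence the outputs of $g'[A]$ and $g[T]$ agree almost surely in the limit.

The limit density is positive on the relative interior of its support. In that set, $g[T]$ changes value across an open piece of each hyperplane $\{t_j=0\}$, $j\le K$. Some $A_i$ must vanish on this hyperplane, and is then a non-zero multiple of $T_j$.

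The $K$ hyperplanes are distinct. After permuting the units, changing their signs and modifying $g'$ accordingly, each $A_j$ is a positive multiple of $T_j$ in the limit. Since all sign patterns have positive mass, $g'=g$. Dividing $A_j$ by its covariance with $T_j$ gives a representation with $s=\max_j\|\ell_j\|\to0$.

If $s=0$, we are done. Otherwise, apply Lemma 3 at scale $s$ to $\ell_j/s$, for an index $j$ attaining the maximum. Together with (4), it gives $\liminf\mu(C\Delta R)/s>0$ along a subsequence. □

Fix $\bar\rho$. A *cell* is a non-empty set $Q\subset\mathcal L_j(\bar\rho)$ in which any two elements satisfy
$$|b-b'|+\big||v|^2-|v'|^2\big|+\|v-v'\|_*\le d^{-1/8}.$$
By Lemma 2 and the dual Sudakov inequality (A3), $\mathcal L_j(\bar\rho)$ has a partition into at most $e^{c\sqrt d}$ cells. We fix such a partition.

For a cell $Q$, let $z$ be the point of smallest norm in the closed convex hull of its gradients $v$. Put
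$$\rho(Q)^2=\sup_Q|v|^2-|z|^2,\qquad D(Q)=f_jm_1\rho(Q).$$
Since $\langle v-z,z\rangle\ge0$, all these gradients lie in the ball with center $z$ and radius $\rho(Q)$.

**Lemma 5.** *Let $Q$ be any sequence of cells, and let $\ell,\ell'\in Q$.*

*(a) We have $r^{-1}\mu(W_j(r\ell)\Delta W_j(r\ell'))=f_jm_1|v-v'|+o(1)$.*

*(b) If $b=0$ and $\|v\|_*\to0$, then $e_j(\ell)=\alpha_j(f_jm_1|v|)^{1+\gamma}+o(1)$.*

*(c) We have $e_j(\ell)\ge\alpha_jD(Q)^{1+\gamma}-o(1)$. If $e_j(\ell)-\alpha_jD(Q)^{1+\gamma}\to0$, then $|v|-\rho(Q)\to0$ and $r^{-1}\mu(W_j(r\ell))-D(Q)\to0$.*

Since the sequences are arbitrary, these estimates are uniform over the cells.

*Proof.* We pass to subsequences freely. By Lemma 2, the limit of $\ell-\ell'$ is $\sigma G$, where $\sigma=\lim|v-v'|$ and $G$ is standard Gaussian and independent of $T$. Lemma 3 then gives (a). The same argument applied to $\ell$ gives (b).

For (c), let $\rho(Q)\to\rho$, and suppose first that $\rho>0$. Then $|v|^2-|z|^2\to\rho^2$, so $|v-z|$ is bounded below. By convexity, $\|v-z\|_*\le d^{-1/8}$. The unit vector $y=(v-z)/|v-z|$ therefore satisfies $\|y\|_*\to0$. Moreover,
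$$\langle v,y\rangle=\frac{|v|^2-|z|^2+|v-z|^2}{2|v-z|}\ge\sqrt{|v|^2-|z|^2}.$$

Write $\ell=\ell_0+\langle v,y\rangle\langle y,\cdot\rangle$, so that $\ell_0\in\mathcal L_j$ has gradient orthogonal to $y$. By Lemma 2, the limit of $\ell$ is $\ell_0+\sigma G$, where $\sigma\ge\rho$ and $G$ is independent of $(T,\ell_0)$. When $\rho=0$, the same description holds with $\ell_0=\ell$ and $\sigma=0$.

For real $x$, we have $\mathbf E|x+\sigma G|^{1+\gamma}\ge m_{1+\gamma}\sigma^{1+\gamma}$, with equality only at $x=0$. Lemma 3 gives
$$\lim e_j(\ell)\ge\alpha_j(f_jm_1\sigma)^{1+\gamma}\ge\alpha_j(f_jm_1\rho)^{1+\gamma}.$$
Equality forces $\sigma=\rho$, and also $\ell_0=0$ on a set of positive $\nu$-measure. By Lemma 3, $\|\ell_0\|\to0$, and the last two assertions follow. □

### 6.5 The local empirical process

Put
$$M=\frac{nr}d,\qquad \omega=\sqrt{\frac{dr}n},\qquad Z_j(\ell)=\frac{\mathbb G(W_j(r\ell))}\omega .$$
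Note that $d/n=\omega M^{-1/2}$.

**Lemma 6.** *Fix $\bar\rho\ge1$. For $d/n\le r\le1$ and $0<\tau\le2\bar\rho$,*
$$\mathbf E\sup\Big|\frac{\mathbb G(C\Delta R)}\omega-\sum_jZ_j(\ell_j)\Big|\le c\,(r^{1/5}+M^{-1/4}),\tag{7}$$
$$\mathbf E\sup_{\|\ell-\ell'\|\le\tau}|Z_j(\ell)-Z_j(\ell')|\le c\,(\tau^{1/3}+M^{-1/4}).\tag{8}$$
*The affine functions range over $\mathcal L_j(\bar\rho)$. In (7), $C\in\Gamma$ is represented by $(r\ell_j)$.*

*Proof.* Let $\mathcal A$ be a family of Boolean combinations of a bounded number of half-spaces, so that its VC dimension is at most $cd$. Suppose that each member has measure at most $u$, where $u\ge d/n$, and lies in a set $\bigcup_j\{|T_j|\le r|\ell_j|\}$ with $\|\ell_j\|\le\bar\rho$. We claim that
$$\mathbf E\sup_{\mathcal A}|\mathbb G|\le c\Big(\sqrt{\frac{ud\lambda}n}+\frac{d\lambda}n\Big),\qquad\lambda=\min\{\log(e+1/u),\ \log(eM)\}.\tag{9}$$

Let $\Sigma=\bigcup_j\{|T_j|\le Mr\}$. Then $\mu(\Sigma)/u\le\min\{1/u,cM^2\}$, so (A5) proves (9) for the sets $A\cap\Sigma$.

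The indicator of $A\setminus\Sigma$ is at most
$$\sum_j\min\{1,(r\ell_j/T_j)^2\}\,\mathbb 1_{|T_j|>Mr}.$$
By (2), each term has mean at most $cr/M=cd/n$. The map $x\mapsto\min\{1,x^2\}$ is $2$-Lipschitz. Symmetrization, contraction [18] and the Cauchy-Schwarz inequality therefore bound the expected uniform deviation of each term by
$$\frac{cr}{\sqrt n}\Big(\mathbf E\big[(1+|X|^2)\,T_j^{-2};\,|T_j|>Mr\big]\Big)^{1/2}\le\frac{cr}{\sqrt n}\sqrt{\frac d{Mr}}=\frac{cd}n .$$
Here (2) was applied to each coordinate of $X$. Since $|\mathbb G(A\setminus\Sigma)|$ is at most the sum of the true and empirical measures of $A\setminus\Sigma$, (9) follows.

To obtain (7), apply (9) to the non-zero level sets of $\chi$. By (4), we may take $u=c\max\{r^{3/2},d/n\}$.

For (8), we may assume that $\tau\ge1/M$. Chain through Euclidean nets of mesh $2^{-i}$, from mesh about $\min\{\tau,1\}$ down to mesh about $1/M$. The $i$-th net has at most $e^{cd(i+1)}$ points. By (3) and Bernstein's inequality, the largest increment of $Z_j$ at level $i$ has expectation at most
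$$c\sqrt{(i+1)2^{-i}}+c\,(i+1)M^{-1/2}.$$
The same bound covers neighboring pairs in the coarsest net. These terms sum to at most $c(\tau^{1/3}+M^{-1/4})$. The increments left after the finest net are covered by (9) with $u=cd/n$. □

The next lemma is Lindeberg's method applied to a smoothed maximum, a device also used for suprema in [3, 5].

**Lemma 7.** *Let $Z$ be the sum of $n$ independent copies of a centered vector $\zeta\in\mathbb R^I$, with $I$ finite. Suppose that $|\zeta_i|\le b$ and $n\mathbf E\zeta_i^2\le s^2$ for all $i\in I$. Let $\tilde Z$ be centered Gaussian with the covariance of $Z$. For $0<\beta\le1/b$,*
$$|\mathbf E\max Z-\mathbf E\max\tilde Z|\le c\beta^2bs^2+\beta^{-1}\log|I| .$$

*Proof.* The function $H(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$ lies between $\max x$ and $\max x+\beta^{-1}\log|I|$. Let $w_i(x)$ be the probability weights proportional to $e^{\beta x_i}$. For $0\le t\le1$,
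$$\Big|\frac{d^3}{dt^3}H(x+t\zeta)\Big|\le8\beta^2\sum_iw_i(x+t\zeta)|\zeta_i|^3\le8\beta^2e^{2\beta\|\zeta\|_\infty}\sum_iw_i(x)|\zeta_i|^3 .$$

Replace the summands of $Z$, one at a time, by $(\zeta'+\zeta'')/\sqrt2$, where $\zeta',\zeta''$ are fresh copies of $\zeta$. This preserves the first two moments. At each step, the sum $x$ of the other summands is independent of the one being replaced. By Taylor's formula, the total change in $\mathbf EH$ is at most $c\beta^2bs^2$.

The new sum has $2n$ terms, the same $s$, and $b/\sqrt2$ in place of $b$. When we iterate, the errors form a geometric series. The sums converge in law to $\tilde Z$ with bounded second moments, which proves the lemma. □

From now on, $r\to0$ and $M\to\infty$, so $\omega\le r$. We use the following consequence of (A6). Consider bounded functions with second moments at most $cr$, whose empirical process has expected supremum at most $c\omega$. For each fixed $\delta>0$, that supremum is overwhelmingly within $\delta\omega$ of its mean. This applies to the processes in (7) and (8).

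**Proposition 1.** *Fix $\bar\rho$, $D$ and $\delta>0$. For any labels, the following statements hold overwhelmingly.*

*(a) Every cell $Q$ of the partition satisfies $\sup_QZ_j\le\kappa\sqrt{D(Q)}+\delta$.*

*(b) Some $\ell\in\mathcal L_j$ of norm $D/(f_jm_1)$ satisfies $Z_j(\ell)\ge\kappa\sqrt D-\delta$ and $e_j(\ell)\le\alpha_jD^{1+\gamma}+\delta$.*

*Proof.* Choose a small fixed $\tau$. By (8) and concentration, the oscillation of $Z_j$ at distance $\tau$ is overwhelmingly at most $\delta/4$.

Let $Q$ be any cell, and let $Q'\subset Q$ be a $\tau$-net with $\log|Q'|\le cd$. Apply Lemma 7 with
$$b=\frac2{n\omega}=\frac2{d\sqrt M},\qquad s^2=\frac cd,\qquad\beta=dM^{1/6}.$$
The error is at most $cM^{-1/6}$. By (3) and Lemma 5(a), for $\ell,\ell'\in Q$,
$$\operatorname{Var}\big(Z_j(\ell)-Z_j(\ell')\big)=\frac{\mu(W_j(r\ell)\Delta W_j(r\ell'))+O(r^2)}{dr}=\frac{f_jm_1|v-v'|+o(1)}d.$$
Gaussian comparison (A3) gives, uniformly over cells,
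$$\mathbf E\max_{Q'}Z_j=\sqrt{\frac{f_jm_1}d}\ \mathbf E\max_{Q'}B(v)+o(1).\tag{10}$$

The gradients in $Q$ lie in a ball of radius $\rho(Q)$. The process $B$ has stationary increments and is self-similar of index $1/2$. By Lemma 1, the right side of (10) is at most $\kappa\sqrt{D(Q)}+o(1)$. Concentration and a union bound over the $e^{c\sqrt d}$ cells prove (a).

For (b), put $\rho=D/(f_jm_1)$ and assume, as we may, that $\bar\rho\ge\rho$. Take the cell
$$Q=\{\langle v,\cdot\rangle:\ v\perp\theta_j,\ |v|=\rho,\ \|v\|_*\le d^{-1/8}/2\}.$$
A uniform point $v$ on the sphere of radius $\rho$ in $\theta_j^\perp$ has $\mathbf E\|v\|_*\le cd^{-3/8}$. Hence $Q$ occupies a fraction $1-o(1)$ of this sphere.

Rotate $B$ by an independent uniform rotation of $\theta_j^\perp$. Its law is unchanged. Conditionally on $B$, a chosen maximizer on the sphere lands in $Q$ with probability $1-o(1)$. Otherwise we lose at most the range of $B$ on the sphere, whose mean is $O(\sqrt d)$. Therefore
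$$\mathbf E\sup_QB\ge(\kappa-o(1))\sqrt{\rho d}.$$

By Dudley's bound, passing to $Q'$ loses at most $c\tau^{1/3}\sqrt d$. For $\tau$ small enough, (10), concentration and Lemma 5(b) prove (b). □

### 6.6 End of the proofs

*Proof of Theorem 3.* We use Sect. 6.4 with $\gamma=0$ and $a\equiv1$. Then $\alpha_j=1$ and $e_j(\ell)=r^{-1}\mu(W_j(r\ell))$. The supremum in the theorem is that of $|\mathbb G(C\Delta R)|$.

By Lemma 4, every $C$ with $\mu(C\Delta R)\le r$ is represented by some $(r\ell_j)$ with $\ell_j\in\mathcal L_j(c_0)$. Let $Q_j$ be the cell containing $\ell_j$. By (4) and Lemma 5(c), $\sum_jD(Q_j)\le1+o(1)$. By (7) and Proposition 1(a), overwhelmingly and for all such $C$,
$$\frac{\mathbb G(C\Delta R)}\omega\le\kappa\sum_j\sqrt{D(Q_j)}+(K+1)\delta\le\kappa\sqrt K+(K+2)\delta.$$
Exchanging the two labels gives the same bound for $-\mathbb G$.

For the lower bound, take $\delta<1/(2K)$ and apply Proposition 1(b) with $D=1/K-2\delta$ for each $j$. By (4), the network $C=g[T_1-r\ell_1,\dots,T_K-r\ell_K]$ is within distance $r$ of $R$. By (7), overwhelmingly,
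$$\mathbb G(C\Delta R)/\omega\ge K\kappa\sqrt D-(K+1)\delta.$$
Since $\delta$ is arbitrary, the theorem follows. □

*Proof of Theorem 2.* Here $r\to0$, $M=h^{-2}r^{-2\gamma}\to\infty$ and $\omega=hr^{1+\gamma}$. Assumption II gives $\mathcal E(C)=h\,\mathbf E[\eta(T);C\Delta R]$.

*Localization.* We have $\operatorname{dist}(T,F)\ge\min_{j\le K}|T_j|$ and $\mu(\min_{j\le K}|T_j|\le t)\le ct$. Taking $t$ to be a small multiple of $\mu(C\Delta R)$ gives
$$h\,\mu(C\Delta R)^{1+\gamma}\le c\,\mathcal E(C).$$

Next, for every $u\ge d/n$,
$$\mathbf E\sup_{\mu(C\Delta R)\le u}|\mathbb G(C\Delta R)|\le c\sqrt{du/n}.$$
For $u\le1/c_0$, this follows from Lemma 4 and from Lemma 6 at scale $u$, since $Z_j(0)=0$. For larger $u$, it follows from (A5).

If $s\ge1$ and $\mathcal E(C)\le2s\omega$, then $\mu(C\Delta R)\le csr$. The supremum of $\mathbb G(C\Delta R)$ over these networks has mean at most $c\sqrt s\,\omega$. For $s$ above a constant $s_0$, (A6) shows that it reaches $s\omega$ with probability at most $2e^{-sd/c}$. Summing over $s,2s,4s,\dots$ gives
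$$\Pr\big\{\exists\,C\in\Gamma:\ \mathbb G(C\Delta R)\ge\max\{\mathcal E(C),s\omega\}\big\}\le ce^{-sd/c}\qquad(s\ge s_0).\tag{11}$$

By (5), every minimizer satisfies $\mathcal E(\hat C)\le\mathbb G(\hat C\Delta R)$. Outside the event in (11), all three ratios in the theorem therefore lie between $0$ and $cs$. They are uniformly integrable, so it is enough to prove exponential convergence.

By Lemma 4, there is a fixed $\bar\rho\ge\max_jD_j/(f_jm_1)$ such that, overwhelmingly, every minimizer is represented by some $(r\ell_j)$ with $\ell_j\in\mathcal L_j(\bar\rho)$.

*Decomposition of the risk.* Let $C$ have such a representation. Almost everywhere on $C\Delta R$ and on the wedges,
$$\operatorname{dist}(T,F)\le r\sum_j|\ell_j|.$$
On a wedge this is immediate. On $C\Delta R$, move the coordinates $T_j$ to $T_j-r\ell_j$ one at a time. The output changes, so this path meets $F$.

Hölder's inequality and (4) now give
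$$\Big|\frac{\mathcal E(C)}\omega-\sum_je_j(\ell_j)\Big|\le\frac cr\,\mathbf E\Big[\Big(\sum_j|\ell_j|\Big)^\gamma;\,\chi\ne0\Big]\le\frac cr\,(r^{3/2})^{3/4}\to0 .$$
Fix $\delta>0$. By (5) and (7), overwhelmingly and for all these $C$,
$$\Big|\frac{\hat L_n(R)-\hat L_n(C)}\omega-\sum_j\big(Z_j(\ell_j)-e_j(\ell_j)\big)\Big|\le\delta .$$

*Optimization.* The function $\psi_j(D)=\kappa\sqrt D-\alpha_jD^{1+\gamma}$ is strictly concave. Its maximum is attained at $D_j$ and equals $(1+2\gamma)\alpha_jD_j^{1+\gamma}$.

Let $(r\ell_j)$ represent $\hat C$, and let $Q_j$ be the cell containing $\ell_j$. Compare $\hat C$ with the network supplied by Proposition 1(b) at the values $D_j$, and apply Proposition 1(a) to $\hat C$. Overwhelmingly,
$$\sum_j\psi_j(D_j)-(2K+1)\delta\ \le\ \frac{\hat L_n(R)-\hat L_n(\hat C)}\omega\ \le\ \sum_j\Big(\kappa\sqrt{D(Q_j)}-e_j(\ell_j)\Big)+(K+1)\delta .$$
By Lemma 5(c), the sum on the right is at most $\sum_j\psi_j(D_j)+o(1)$. This proves the second limit of the theorem.

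The same two inequalities give
$$\sum_j\big[\psi_j(D_j)-\psi_j(D(Q_j))\big]+\sum_j\big[e_j(\ell_j)-\alpha_jD(Q_j)^{1+\gamma}\big]\le(3K+2)\delta .$$
Each bracket is at least $-o(1)$, and $\delta$ is arbitrary. Hence $D(Q_j)\to D_j$ and $e_j(\ell_j)\to\alpha_jD_j^{1+\gamma}$ exponentially. This proves the first limit.

Finally, let $v_j$ be the gradient of $\ell_j$. The equality case of Lemma 5(c) gives, exponentially,
$$|v_j|\to\frac{D_j}{f_jm_1},\qquad\frac{\mu(W_j(r\ell_j))}r\to D_j.\tag{12}$$
Together with (4), this proves the third limit. □

## 7 Appendix - Results used in the proof

**(A1) Log-concave laws** [2, 8, 14]. Affine images and weak limits of log-concave laws are log-concave. A log-concave law has a log-concave density on the affine hull of its support. A centered log-concave density on $\mathbb R^2$ with identity covariance is at most $ce^{-|x|/c}$, with $c$ universal. If log-concave densities on the line converge weakly to a law with a density, they converge uniformly on compact subsets of the interior of its support.

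**(A2) Poincaré inequality** (Klartag [15]). If $X\in\mathbb R^d$, $d\ge2$, is log-concave with identity covariance, then $\operatorname{Var}\phi(X)\le c\log d\cdot\mathbf E|\nabla\phi(X)|^2$ for smooth $\phi$, with $c$ universal.

**(A3) Gaussian inequalities.**

- *Matrix series* [24]. Let $\mathsf M_i$ be $d_1\times d_2$ matrices, and let $\sigma^2$ bound the operator norms of $\sum\mathsf M_i\mathsf M_i^\top$ and $\sum\mathsf M_i^\top\mathsf M_i$. Then $\mathbf E\|\sum\mathsf g_i\mathsf M_i\|_{\rm op}\le\sigma\sqrt{2\log(d_1+d_2)}$.
- *Dual Sudakov inequality* [18]. For any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp(c(\mathbf E\|\mathsf g\|_*/\tau)^2)$ translates of $\{\|v\|_*\le\tau\}$.
- *Sudakov-Fernique comparison* [3, 18]. The expected maximum of a centered Gaussian process is non-decreasing in the variances of its increments. If these variances differ by at most $\Delta$ for two processes on a finite set $I$, the expected maxima differ by at most $\sqrt{\Delta\log|I|}$.

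**(A4) Spherical ground state** (Chen-Sen [4], in the form of [12, Theorem 2.1]). Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Consider the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(\langle v,v'\rangle)$. Its expected maximum, divided by $\sqrt d$, tends to
$$\mathcal Q(\xi)=\frac12\inf_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big\}.$$
The infimum is over continuous, positive, non-increasing, concave functions on $[0,1]$.

**(A5) Maximal inequality** ([5, Corollary 5.1], with the usual covering bound for VC classes). Let $\mathcal A$ be a family of subsets of a fixed set $\Sigma$, with VC dimension at most $V\ge1$, whose members have measure at most $u$. With $\lambda=\log(e+\mu(\Sigma)/u)$,
$$\mathbf E\sup_{\mathcal A}|\mathbb G|\le c\big(\sqrt{uV\lambda/n}+V\lambda/n\big).$$

**(A6) Talagrand's inequality** (in the form of [16]). Let $Z$ be the supremum of the centered empirical means of a countable family of functions bounded by one, with second moments at most $u$. Then
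$$\Pr\{|Z-\mathbf EZ|\ge t\}\le2\exp\Big(-\frac{nt^2}{c\,(u+\mathbf EZ+t)}\Big).$$

## References

1. Barbier, J., Krzakala, F., Macris, N., Miolane, L., Zdeborová, L.: Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models. PNAS **116** (2019)
2. Borell, C.: Convex Measures on Locally Convex Spaces. Arkiv för Matematik **12** (1974)
3. Chatterjee, S.: A Simple Invariance Theorem; An Error Bound in the Sudakov-Fernique Inequality. arXiv preprints (2005)
4. Chen, W.-K., Sen, A.: Parisi Formula, Disorder Chaos and Fluctuation for the Ground State Energy in the Spherical Mixed p-Spin Models. Communications in Mathematical Physics **350** (2017)
5. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian Approximation of Suprema of Empirical Processes. Annals of Statistics **42** (2014)
6. Cohn, D., Tesauro, G.: How Tight Are the Vapnik-Chervonenkis Bounds? Neural Computation **4** (1992)
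7. Csikós, M., Mustafa, N.H., Kupavskii, A.: Tight Lower Bounds on the VC-Dimension of Geometric Set Systems. Journal of Machine Learning Research **20** (2019)
8. Cule, M., Samworth, R.: Theoretical Properties of the Log-Concave Maximum Likelihood Estimator of a Multidimensional Density. Electronic Journal of Statistics **4** (2010)
9. Eldan, R.: Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations. Geometric and Functional Analysis **28** (2018)
10. Fyodorov, Y.V., Sommers, H.-J.: Classical Particle in a Box with Random Potential: Exploiting Rotational Symmetry of Replicated Hamiltonian. Nuclear Physics B **764** (2007)
11. Györgyi, G., Tishby, N.: Statistical Theory of Learning a Rule. In: Neural Networks and Spin Glasses. World Scientific (1990)
12. Huang, B., Sellke, M.: A Constructive Proof of the Spherical Parisi Formula. arXiv:2311.15495 (2023)
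13. Kim, J., Pollard, D.: Cube Root Asymptotics. Annals of Statistics **18** (1990)
14. Kim, A.K.H., Samworth, R.J.: Global Rates of Convergence in Log-Concave Density Estimation. Annals of Statistics **44** (2016)
15. Klartag, B.: A Central Limit Theorem for Convex Sets. Inventiones Mathematicae **168** (2007); Logarithmic Bounds for Isoperimetry and Slices of Convex Sets. Ars Inveniendi Analytica (2023)
16. Klein, T., Rio, E.: Concentration around the Mean for Maxima of Empirical Processes. Annals of Probability **33** (2005)
17. Kontorovich, A., Larsen, K.G.: A Fine-Grained Understanding of Uniform Convergence for Halfspaces. arXiv:2605.06004 (2026)
18. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
19. Massart, P., Nédélec, É.: Risk Bounds for Statistical Learning. Annals of Statistics **34** (2006)
20. Mukherjee, D., Banerjee, M., Ritov, Y.: Optimal Linear Discriminators for the Discrete Choice Model in Growing Dimensions. Annals of Statistics **49** (2021)
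21. OpenAI: The Free Energy of the Spherical Random Perceptron. Preprint, github.com/openai/math (2026)
22. Seung, H.S., Sompolinsky, H., Tishby, N.: Statistical Mechanics of Learning from Examples. Physical Review A **45** (1992)
23. Sur, P., Candès, E.J.: A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression. PNAS **116** (2019)
24. Tropp, J.A.: An Introduction to Matrix Concentration Inequalities. Foundations and Trends in Machine Learning **8** (2015)
25. Tsybakov, A.B.: Optimal Aggregation of Classifiers in Statistical Learning. Annals of Statistics **32** (2004)
26. Vapnik, V.N., Levin, E., Le Cun, Y.: Measuring the VC Dimension of a Learning Machine. Neural Computation **6** (1994)
27. Vayatis, N.: Exact Rates in Vapnik-Chervonenkis Bounds. Annales de l'I.H.P. Probabilités et Statistiques **39** (2003)
28. Vayatis, N., Azencott, R.: Distribution-Dependent Vapnik-Chervonenkis Bounds. In: Computational Learning Theory (EuroCOLT). Springer (1999)
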